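# Minimax recovery of Fokker–Planck and Koopman eigenfunctions from Monte Carlo counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenfunctions of the Fokker–Planck operator and of the stochastic Koopman generator can be estimated by regression on the fraction of simulated trajectories that occupy a box. The existing error bound, due to Kreider, Thomas and Li, assumes known eigenvalues, a single neglected mode and independent errors. It loses a fixed power of the noise level. We remove the three assumptions and the power loss. For a broad class of nonreversible diffusions, two ridge regressions recover a simple eigenvalue and its eigenfunction values from $K$ trajectories with error $K^{-1/2+o(1)}$. We also find the minimax error on the $n$-torus, up to constants in the exponent. With a fixed sampling gap it is $K^{-1/2}\exp\Theta((\log K)^{n/(n+2)})$. With a fine gap it is of order $K^{-1/2}$ for $n=1$, $K^{-1/2}(\log K)^{\Theta(1)}$ for $n=2$, and $K^{-1/2}\exp\Theta((\log K)^{1-2/n})$ for $n\ge3$.

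## 1. Introduction

The slow eigenfunctions of a diffusion describe its approach to equilibrium. For a stochastic oscillator, the argument of the leading complex backward eigenfunction defines an asymptotic phase [16]. Grids become impractical as the dimension grows, so one would like to obtain these functions from simulation.

Kreider, Thomas and Li [7] count the trajectories in a box at successive times and fit damped sinusoids to the counts. The fitted coefficients then guide a neural network. Their Lemma 4.1 bounds the error of the fit on $N$ time slices beginning at $T_s$ by

$$
O\big(|\mu_1+\hat\mu|^{-1}e^{(\hat\mu-\mu_1)T_s}\big)+O\big(N^{-1/2}e^{-\mu_1T_s}\big). \tag{1.1}
$$

Here $\hat\mu<\mu_1<0$ are the real parts of the neglected and the leading eigenvalue, and we read (1.1) as a bound for the leading coefficient. The fitted eigenvalues are assumed known, the remainder is one conjugate pair, and the errors are independent Gaussians. At noise level $\epsilon$, the best choice of $T_s$ gives $\epsilon^{1-\mu_1/\hat\mu}$. In an actual simulation the eigenvalues are unknown and infinitely many modes are present. The errors are also correlated, because all time slices use the same trajectories.

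Related results treat other parts of the problem. Stroeks, Helsen and Terhal [15] analyze ESPRIT on Monte Carlo signals with a bounded number of modes. Katz, Batenkov and Giordano [5] prove super-exponentially small first-order condition numbers for Prony's method with Sturm–Liouville exponents. Their perturbation is a finite tail of further modes rather than sampling noise. Koopman operator regression has nonasymptotic spectral guarantees [6], but it uses the states of the process, which the counts do not reveal. We know of no earlier minimax rate for this count problem.

We prove that the same counts give error $\epsilon^{1-o(1)}$, with an explicit $o(1)$. We assume neither reversibility nor an eigenfunction expansion, and we need only a region that isolates the wanted eigenvalue. We then show that the remaining loss is unavoidable for the actual correlated counts, even if the whole spectrum is known.

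Several ingredients are classical. The estimator is a regularized relative of the damped Capon and APES filters [14]. The upper bound combines the trace formula for volumes [17] with the estimate of Arnoldi residuals by products of singular values, as in Moret [9]. Blaschke products and the series $\sum1/|\lambda_k|$ are familiar from the moment method in parabolic control [3]. The lower bound uses a smoothing argument for convolutions in the spirit of [8, 13].

We state the assumptions in §2 and the estimator in §3. The error bounds are in §4, and §5 applies them to examples. All proofs are in the supplement that follows §6.

## 2. Mathematical preliminaries

Let $\mathbf X$ be a nonexplosive solution of the Itô equation

$$
d\mathbf X=\mathbf f(\mathbf X)\,dt+\mathbf g(\mathbf X)\,d\mathbf W
$$

on $\mathbb R^n$ or $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with $C^2$ coefficients and $\mathbf g\mathbf g^T$ nonsingular. We write $\mathcal L$ for the Fokker–Planck operator, $\mathcal L^\dagger$ for the generator, and $\mathcal K_tu(x)=\mathbb E_xu(\mathbf X(t))$. We work in the complex space $\mathcal H=L^2(m\,dx)$, where $m$ is a positive $C^2$ probability density. It need not be the stationary density. Let $\operatorname{vol}(u_1,\dots,u_r)$ be the square root of the Gram determinant.

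**(A1) Volume contraction.** $\mathcal K_t$ is a strongly continuous semigroup on $\mathcal H$. There are $b,\kappa,d>0$ such that, for all $t$, $r$ and $u_1,\dots,u_r$,

$$
\operatorname{vol}(e^{-bt}\mathcal K_tu_1,\dots,e^{-bt}\mathcal K_tu_r)\le e^{-\kappa t r^{1+2/d}}\operatorname{vol}(u_1,\dots,u_r).
$$

**(A2) An isolated eigenvalue.** A rank-one projection $\Pi$ with $\|\Pi\|\le C_0$ satisfies $\mathcal K_t\Pi=\Pi\mathcal K_t=e^{\lambda t}\Pi$. A known compact set $\mathcal S\subset\{\Re s\le0\}$ contains $\lambda$. For some $\varrho,h_0\in(0,1]$ with $h_0\operatorname{diam}\mathcal S\le1$,

$$
\tau\|u\|\le C_0\|(\mathcal K_\tau-e^{\tau s})u\|\qquad\text{if } u\in\ker\Pi,\quad 0<\tau\le h_0,\quad \operatorname{dist}(s,\mathcal S)\le\varrho .
$$

The data come from experiments $i=0,\dots,N_x$. Each has an initial law $\nu_i$ and an observable $0\le\phi_i\le1$. Fix $t_0>0$ and set $\ell_i(u)=\mathbb E_{\nu_i}u(\mathbf X(t_0))$. If $Q^*_\lambda$ and $P_\lambda$ are the biorthonormal backward and forward eigenfunctions, the quantities to be estimated are

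$$
\beta_i=e^{-\lambda t_0}\ell_i(\Pi\phi_i)=\Big(\int Q_\lambda^*\,d\nu_i\Big)\Big(\int P_\lambda\phi_i\,dx\Big).
$$

In the backward problem, $\phi_i$ is the indicator of one reference box $\mathcal B$ and $\nu_i$ is located at the $i$th collocation point or box. In the forward problem, $\nu_i$ is fixed and $\phi_i$ is the indicator of the $i$th bin. Up to a factor 2 and the bin volume, the $\beta_i$ are the coefficients sought in [7].

**(A3) Observation.** $\|\ell_i\|\le C_0$ for all $i$, and $|\beta_0|\ge1/C_0$.

Thus only one reference experiment has to detect the mode. The assumptions can be checked as follows.

**Proposition 2.1.**

(a) Suppose that $\mathcal Lm\le2(b-1)m$. Suppose also that the $k$th min–max value in $\mathcal H$ of the form
$$\mathcal E(u)=\int\big(|u|^2+\tfrac12|\mathbf g^T\nabla u|^2\big)m\,dx,\qquad u\in C_c^\infty,$$
is at least $ck^{2/d}$. Then (A1) holds.

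(b) Under (A1), suppose that $\lambda$ is algebraically simple and is the only eigenvalue in $\mathcal S$. Then (A2) holds for some $C_0,\varrho,h_0$.

(c) Under (A1), $\ell_i$ is bounded if $\nu_i$ is a point mass or is uniform on a box.

The other eigenvalues may cluster or carry Jordan blocks.

## 3. Numerical method

### 3.1. Step 1: density estimation

Choose a gap $h\le h_0$ and times $t_j=t_0+jh$, $0\le j\le2N-2$. In experiment $i$, run $K$ independent trajectories and let $\tilde y_i(j)$ be the average of $\phi_i$ over them at time $t_j$. Form the damped Hankel matrix

$$
\tilde H_i=\big(h\,e^{-b(j+l)h}\,\tilde y_i(j+l)\big)_{j,l=0}^{N-1}.
$$

Let $H_i$ be the same matrix formed from the exact means $\ell_i(\mathcal K_{jh}\phi_i)$. On $\mathbb C^N$ we use

$$
\|\mathbf w\|_h^2=h\sum_j|w_j|^2,\qquad[\mathbf v,\mathbf w]=h\sum_jv_jw_j,\qquad\mathbf a(s)=\big(e^{(s-b)jh}\big)_{j=0}^{N-1}.
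$$

The ridge parameter $\epsilon$ below is the noise level; Corollary 4.2 gives its value.

### 3.2. Step 2: eigenvalue approximation

We regress an exponential on delayed copies of the data. Let $\tilde\lambda$ be the value of $s$ in any solution of

$$
\min_{s\in\mathcal S,\ \mathbf w\in\mathbb C^N}\ \|\tilde H_0\mathbf w-\mathbf a(s)\|_h^2+\epsilon^2\|\mathbf w\|_h^2. \tag{3.1}
$$

After eliminating $\mathbf w$, this is the minimization of $\mathbf a(s)^*(\tilde H_0\tilde H_0^*+\epsilon^2I)^{-1}\mathbf a(s)$ over one complex variable.

### 3.3. Step 3: eigenfunction approximation

For each $i$, let $\tilde\alpha_i$ be the value of $\alpha$ in the solution of the linear least squares problem

$$
\min_{\alpha,\mathbf w}\ \|\tilde H_i\mathbf w-\alpha\,\mathbf a(\tilde\lambda)\|_h^2+\epsilon^2\|\mathbf w\|_h^2\quad\text{subject to}\quad[\mathbf w,\mathbf a(\tilde\lambda)]=1. \tag{3.2}
$$

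Set $\tilde\beta_i=e^{-\tilde\lambda t_0}\tilde\alpha_i$. No number of modes has to be selected, and the stationary distribution is not used.

## 4. Error of the eigenfunction approximation

Both bounds are expressed through

$$
\Phi_d(h,L)=h^{2/(d+2)}L^{d/(d+2)}+\sum_{1\le k\le L}k^{-2/d}. \tag{4.1}
$$

The sum is of order $1$, $\log L$ or $L^{1-2/d}$ according as $d<2$, $d=2$ or $d>2$. In particular $\Phi_d(h,L)=o(L)$, uniformly in $h\le1$.

**Theorem 4.1 (upper bound).** Assume (A1)–(A3). There are $C,\epsilon_0>0$, depending only on $t_0$, $\mathcal S$ and the constants in these assumptions, with the following property. Let $0<\epsilon\le\epsilon_0$, $L=\log(1/\epsilon)$, $h\le h_0$ and $Nh\ge L/\kappa$. If $\max_i\|\tilde H_i-H_i\|_{\rm op}\le\epsilon$, then

$$
|\tilde\lambda-\lambda|+\max_i|\tilde\beta_i-\beta_i|\le\epsilon\,\exp\big(C\,\Phi_d(h,L)\big)=\epsilon^{1-o(1)}.
$$

**Corollary 4.2.** Let $0<\eta\le1/2$. The noise condition in Theorem 4.1 holds with probability at least $1-\eta$ in each of the following cases.

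(a) The data are the Monte Carlo averages of §3.1, and
$$\epsilon=\Big(h+\frac1{2b}\Big)\sqrt{\frac{1+\log((N_x+1)/\eta)}{K}}.$$

(b) The errors are centered Gaussians of variance at most $\sigma^2$, independent across time slices, and $\epsilon=C_b\,\sigma\sqrt{h\log(N(N_x+1)/\eta)}$.

Case (b) is the noise model behind (1.1). With $Nh$ a sufficiently large multiple of $\log N$, it gives $N^{-1/2+o(1)}$ in place of $N^{-(1-\mu_1/\hat\mu)/2}$. Case (a) gives $K^{-1/2+o(1)}$ for the correlated data that a simulation produces. The theorem can be applied to each simple eigenvalue in turn, so it also covers higher modes.

For the lower bound, consider the backward problem on $\mathbb T^n$ with $\mathcal B=[0,\pi]^n$. Let the $\nu_i$ be uniform on fixed disjoint boxes $A_0,\dots,A_{N_x}$ with sides shorter than $2\pi$, where $N_x\ge1$. The experiments are independent. Fix $\omega\ge1$ and let $\mathcal S=\{s:|s+1-\mathrm i\omega|\le1/4\}$.

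**Theorem 4.3 (lower bound).** There are $c,K_0>0$ and a choice of the constants in (A1)–(A3), with $d=n$, for which the following holds. Let $K\ge K_0$, $h\le h_0$ and $N^2h^{-n/2}\le K^{1/4}$. Then there are two smooth diffusions such that:

1. Both satisfy (A1)–(A3), and their coefficients are bounded in $C^2$ independently of $K,h,N$.
2. They have the same spectrum, with slowest nontrivial pair $-1\pm\mathrm i\omega$, and the same $\beta_i$ for every $i\ne1$.
3. For every estimator $\hat\beta_1$ computed from all the counts $\tilde y_i(j)$, at least one of the two diffusions satisfies
$$
\mathbb P\Big(|\hat\beta_1-\beta_1|\ge cK^{-1/2}\exp\big(c\,\Phi_n(h,\log K)\big)\Big)\ge\frac13 .
$$

Since $\beta_0$ is the same for both diffusions, the bound also holds for $\beta_1/\beta_0$. It is therefore independent of how the eigenfunction is normalized.

Suppose that $Nh\ge\kappa^{-1}\log K$ and $N^2h^{-n/2}\le K^{1/4}$. The two theorems then determine the minimax error at confidence $3/4$ over the diffusions on $\mathbb T^n$ that satisfy (A1)–(A3) with these constants. It equals $K^{-1/2}$ times the following factor.

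| Sampling gap | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $h$ fixed | $e^{\Theta((\log K)^{1/3})}$ | $e^{\Theta((\log K)^{1/2})}$ | $e^{\Theta((\log K)^{n/(n+2)})}$ |
| $h\le(\log K)^{-2/n}$ | $\Theta(1)$ | $(\log K)^{\Theta(1)}$ | $e^{\Theta((\log K)^{1-2/n})}$ |

Refining the gap thus helps up to a point. In this range it restores the classical Monte Carlo rate only in dimension one.

## 5. Examples

We verify (A1) for three systems. By Proposition 2.1, Theorem 4.1 then applies to every simple eigenvalue that is detected by the reference experiment.

### 5.1. Diffusions on the torus

Take $m$ constant. Then $\mathcal Lm$ is bounded, and comparison with the Laplacian gives $d=n$ for every system in §2.

### 5.2. Noisy Stuart–Landau oscillator

Let $\mathbf f(x)=-4x(|x|^2-1)+\omega(x_2,-x_1)$ and $\mathbf g=\sqrt{2D}\,I$ on $\mathbb R^2$. Take the stationary density $m\propto e^{-V}$, with $V=(|x|^2-1)^2/D$, and $b=1$.

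Conjugation by $\sqrt m$ turns $\mathcal E$ into the form of
$$1+D\big(-\Delta+\tfrac14|\nabla V|^2-\tfrac12\Delta V\big),$$
whose potential grows like $|x|^6$. Neumann bracketing on unit squares gives $O(R^{4/3})$ eigenvalues below $R$. Hence $d=8/3$.

With a fine gap the error is at most $K^{-1/2}e^{C(\log K)^{1/4}}$. For comparison, when $\hat\mu=4\mu_1$, as in the parabolic approximation of the spectrum in [7], the bound (1.1) at noise level $K^{-1/2}$ gives $K^{-3/8}$.

### 5.3. Lorenz system with additive noise

Consider the Lorenz drift with positive parameters $\sigma,\rho,\beta$ and $\mathbf g=\sqrt{2D}\,I$. For $p=(0,0,\rho+\sigma)$,

$$
(x-p)\cdot\mathbf f=-\sigma x_1^2-x_2^2-\beta x_3(x_3-\rho-\sigma)\le C-c|x-p|^2,
$$

so the process does not explode. For $m\propto e^{-a|x-p|^2}$,

$$
\mathcal Lm/m=-\operatorname{div}\mathbf f+2a(x-p)\cdot\mathbf f+D(4a^2|x-p|^2-6a).
$$

This is bounded above when $a$ is small. The form $\mathcal E$ is that of a harmonic oscillator in $\mathbb R^3$, so $d=6$. With a fine gap the error is at most $K^{-1/2}e^{C(\log K)^{2/3}}$.

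## 6. Discussion

The power loss in (1.1) comes from waiting for the higher modes to decay. A filter fitted to the data can cancel them at a much smaller cost, and (4.1) measures the least possible cost.

We have not matched the constants in the two exponents. The lower bound is proved on the torus, so the values of $d$ in §5.2 and §5.3 may not be optimal. The constants in Theorem 4.1 depend on the system and may be large, and we report no numerical experiments. Finally, our results concern the reference data supplied to the neural network in [7]. They do not address its training.

## Supplement

Below, $c$ and $C$ denote positive constants that do not depend on $\epsilon,h,N,K$. For $|\theta|<1$ let $B_\theta(z)=(z-\theta)/(1-\bar\theta z)$. This function has modulus one on the unit circle, and

$$
|B_\theta(z)|^{-2}=1+\frac{(1-|z|^2)(1-|\theta|^2)}{|z-\theta|^2}. \tag{S.1}
$$

### SM1. Proof of Proposition 2.1

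(a) First kill the process on leaving a ball; on the torus no killing is needed. Let $u$ be in the domain of the killed generator. Integrating
$$\mathcal L^\dagger|u|^2=2\Re(\bar u\mathcal L^\dagger u)+|\mathbf g^T\nabla u|^2$$
against $m$ gives $\Re\langle(b-\mathcal L^\dagger)u,u\rangle\ge\mathcal E(u)$.

By Liouville's formula, the logarithmic derivative of the volume of $r$ damped solutions is $-\sum_k\Re\langle(b-\mathcal L^\dagger)q_k,q_k\rangle$, where $(q_k)$ is an orthonormal basis of their span. By Ky Fan's principle this is at most $-c\sum_{k\le r}k^{2/d}\le-\kappa r^{1+2/d}$.

As the balls exhaust $\mathbb R^n$, the killed semigroups converge strongly to $\mathcal K_t$ by monotone convergence. The volume inequality passes to the limit. Strong continuity follows from dominated convergence on the dense set of bounded continuous functions.

(b) By (A1), the singular values of $\mathcal K_t$ tend to zero, so the semigroup is compact for $t>0$. Let $\gamma=2+\max_{\mathcal S}|\Re s|$. There is an invariant splitting $\ker\Pi=\mathcal H_1\oplus\mathcal H_2$ with $\dim\mathcal H_1<\infty$ and $\|\mathcal K_t|_{\mathcal H_2}\|\le Ce^{-\gamma t}$ [2, §V.3].

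On $\mathcal H_2$, the Neumann series gives $\|(\mathcal K_\tau-e^{\tau s})^{-1}\|\le C/\tau$. On $\mathcal H_1$, the operator $(\mathcal K_\tau-e^{\tau s})/\tau$ converges to $\mathcal L^\dagger-s$ as $\tau\to0$, uniformly for bounded $s$. The limit is uniformly invertible in a small neighborhood of $\mathcal S$.

(c) For a box, $d\nu_i/(m\,dx)$ is bounded. For a point $x$, the local maximum estimate for parabolic equations [11] bounds $|\mathcal K_{t_0}u(x)|$ by the $L^2$ norm of $\mathcal K_tu$ on a cylinder ending at $(t_0,x)$. That norm is at most $C\|u\|$. ∎

### SM2. Proof of Theorem 4.1 and Corollary 4.2

Put $T=e^{-bh}\mathcal K_h$, $z(s)=e^{h(s-b)}$ and $\Phi=\Phi_d(h,L)$. By (A1), $\|T\|\le e^{-\kappa h}$. Since $\mathcal K_t1=1$, we have $\kappa\le b$.

To $\mathbf w\in\mathbb C^N$ associate $W(z)=h\sum_jw_jz^j$, and write $W[s]=W(z(s))=[\mathbf w,\mathbf a(s)]$. We use $U$ and $V$ in the same way for vectors $\mathbf u$ and $\mathbf v$. For $s,s'\in\mathcal S$, geometric sums and Cauchy–Schwarz give

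$$
\|W(T)\|\le C\|\mathbf w\|_h,\qquad\|\mathbf a(s)\|_h\le C,\qquad\|\mathbf a(s)-\mathbf a(s')\|_h\le C|s-s'|.
$$

We first construct two filters. One removes every mode except $\lambda$, and the other removes all modes. The estimator does not need to know them.

**Lemma S.1.** Let $\|\phi\|\le1$ and $\chi=(I-\Pi)\phi$. There are $\mathbf u,\mathbf v\in\mathbb C^N$ with $\|\mathbf u\|_h,\|\mathbf v\|_h\le C$ such that, with $G=e^{C\Phi}$ and for all $s\in\mathcal S$,

$$
\|U(T)\chi\|\le C\epsilon,\quad|U[s]|\ge G^{-1},\qquad\|V(T)\phi\|\le C\epsilon,\quad|V[s]|\ge G^{-1}|s-\lambda|-C\epsilon.
$$

*Proof.* Let $q$ be the least positive integer with $\tau=qh\ge L^{-2/d}$. Either $\tau=h$ or $\tau<2L^{-2/d}$. Hence $\tau\le h_0$ for small $\epsilon$, and $\Phi_d(\tau,L)\le C\Phi$. Set $A=T^q$ and $r=\lceil C_1(L/\tau)^{d/(d+2)}\rceil$, with $C_1$ chosen below. Then $r\le CL$.

*An approximate annihilator.* Let $E=\operatorname{span}(\chi,\dots,A^{r-1}\chi)$. Suppose first that $\dim E=r$. Let $p$ be the monic polynomial of degree $r$ with $p(A)\chi\perp E$. By (A1),

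$$
\|p(A)\chi\|=\frac{\operatorname{vol}(\chi,\dots,A^r\chi)}{\operatorname{vol}(\chi,\dots,A^{r-1}\chi)}
\le\|\chi\|\frac{\operatorname{vol}(A\chi,\dots,A^r\chi)}{\operatorname{vol}(\chi,\dots,A^{r-1}\chi)}\le Ce^{-\kappa\tau r^{1+2/d}}.
$$

If $\dim E<r$, take $p$ of degree $\dim E$ with $p(A)\chi=0$.

In both cases $p$ is the characteristic polynomial of the orthogonal compression of $A$ to $E$. Order its zeros by decreasing modulus. The compression has a $k$-dimensional invariant subspace with eigenvalues $\theta_1,\dots,\theta_k$. Orthogonal projections do not increase volumes, so $|\theta_1\cdots\theta_k|\le e^{-\kappa\tau k^{1+2/d}}$. Therefore

$$
|\theta_k|\le e^{-\kappa\tau k^{2/d}}. \tag{S.2}
$$

It follows that

$$
\sum_k\log\|(1-\bar\theta_kA)^{-1}\|\le-\int_0^\infty\log\big(1-e^{-\kappa\tau x^{2/d}}\big)\,dx=C\tau^{-d/2}\le CL .
$$

Thus $\|\prod_kB_{\theta_k}(A)\chi\|\le\exp(CL-\kappa\tau r^{1+2/d})$.

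*Removing zeros near the search region.* Call $\theta_k$ near if $\theta_k=e^{\tau(s-b)}$ for some $s$ with $\operatorname{dist}(s,\mathcal S)\le\varrho$. By (S.2), at most $C$ zeros are near. For a near zero $\theta$ and $u\in\ker\Pi$, (A2) gives

$$
\|u\|\le C\tau^{-1}\|(A-\theta)u\|\le2C\tau^{-1}\|B_\theta(A)u\|.
$$

Let $B$ be the product of the $B_{\theta_k}$ over the remaining zeros. Since $\tau^{-1}\le L^{2/d}$, we still have
$$\|B(A)\chi\|\le\exp(CL-\kappa\tau r^{1+2/d}),$$
with $C$ independent of $C_1$. Choose $C_1$ so that the right side is at most $\epsilon$.

*Size of $B$ on the search region.* Let $z=e^{\tau(s-b)}$ with $s\in\mathcal S$. Then $1-|z|\le C\tau$, and every remaining zero satisfies $|z-\theta_k|\ge c\tau$. Hence $1-|\theta_k|\le C|z-\theta_k|$. By (S.1) and (S.2),

$$
|B_{\theta_k}(z)|^{-2}\le1+\frac{C\tau}{1-|\theta_k|}\le1+C(\tau+k^{-2/d}).
$$

Summing logarithms over $k\le r$ gives
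$$\log(1/|B(z)|)\le C\Big(\tau r+\sum_{k\le r}k^{-2/d}\Big)\le C\Phi.$$

*The filters.* Define

$$
U_\infty(z)=\frac{h\,B(z^q)}{1-e^{-h}z},\qquad V_\infty(z)=U_\infty(z)B_{z(\lambda)}(z).
$$

Write their Taylor coefficients as $hu_j$ and $hv_j$. By Parseval's identity,
$$h\sum|u_j|^2=h\sum|v_j|^2=\frac{h}{1-e^{-2h}}\le C.$$

The operators $h(1-e^{-h}T)^{-1}$ and $B_{z(\lambda)}(T)=-z(\lambda)+(1-|z(\lambda)|^2)T(1-\overline{z(\lambda)}T)^{-1}$ have norm at most $C$. The second one annihilates $\Pi\phi$.

For $s\in\mathcal S$ we have $|1-e^{-h}z(s)|\le Ch$. Since $h|s-\lambda|\le1$, we also have $|B_{z(\lambda)}(z(s))|\ge c|s-\lambda|$. So $U_\infty$ and $V_\infty$ satisfy the four inequalities of the lemma.

Truncating the series to $j<N$ changes their values at $T$ and at $z(s)$ by at most $Ce^{-\kappa Nh}\le C\epsilon$. Since $G\epsilon\to0$, the inequalities persist after enlarging the constant in $G$. ∎

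*Proof of Theorem 4.1.* Put $\alpha_i=\ell_i(\Pi\phi_i)=e^{\lambda t_0}\beta_i$. For all $\mathbf w$ and $\mathbf v$,

$$
(H_i\mathbf w)_l=\ell_i\big(T^lW(T)\phi_i\big),\qquad[\mathbf v,H_i\mathbf w]=\ell_i\big(W(T)V(T)\phi_i\big).
$$

The filters of Lemma S.1 for $\phi_i$ therefore satisfy

$$
\|H_i\mathbf u-\alpha_iU[\lambda]\mathbf a(\lambda)\|_h\le C\epsilon, \tag{S.3}
$$

$$
\big|[\mathbf u,H_i\mathbf w]-\alpha_iU[\lambda]W[\lambda]\big|+\big|[\mathbf v,H_i\mathbf w]\big|\le C\epsilon\|\mathbf w\|_h. \tag{S.4}
$$

Take $\epsilon_0$ so small that $G^4\epsilon\le1$. This is possible because $\Phi=o(L)$.

*The eigenvalue.* In (3.1), try $s=\lambda$ and $\mathbf w=\mathbf u/(\alpha_0U[\lambda])$. By (S.3), the objective is at most $(CG\epsilon)^2$. A minimizer therefore satisfies

$$
\|\mathbf w\|_h\le CG,\qquad\|H_0\mathbf w-\mathbf a(\tilde\lambda)\|_h\le CG\epsilon .
$$

Pairing the residual with $\mathbf v$ and using (S.4) gives $|V[\tilde\lambda]|\le CG\epsilon$. By Lemma S.1,

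$$
|\tilde\lambda-\lambda|\le CG^2\epsilon .
$$

*The eigenfunction.* In (3.2), try $\mathbf w=\mathbf u/U[\tilde\lambda]$ and $\alpha'=\alpha_iU[\lambda]/U[\tilde\lambda]$. We have $|\alpha'-\alpha_i|\le CG^3\epsilon$, so $|\alpha'|\le C$. By (S.3), the objective is at most $(CG^2\epsilon)^2$. The minimizer therefore satisfies

$$
\|\mathbf w\|_h\le CG^2,\qquad\|H_i\mathbf w-\tilde\alpha_i\mathbf a(\tilde\lambda)\|_h\le CG^2\epsilon .
$$

Pair this residual with $\mathbf u$, use (S.4), and divide by $U[\tilde\lambda]$. The result is $|\alpha'W[\lambda]-\tilde\alpha_i|\le CG^3\epsilon$. The constraint $W[\tilde\lambda]=1$ gives $|W[\lambda]-1|\le CG^4\epsilon$.

Hence $|\tilde\alpha_i-\alpha_i|\le CG^4\epsilon$, and the same bound holds for $|\tilde\beta_i-\beta_i|$. Since $\Phi\ge1$, the constant can be absorbed in the exponent. ∎

*Proof of Corollary 4.2.* Put $c_b=h+1/(2b)$, so that $h\sum_je^{-2bjh}\le c_b$.

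(a) Each average has variance at most $1/(4K)$. Whatever the correlations, the Frobenius norm of $\tilde H_i-H_i$ therefore has mean at most $c_b/(2\sqrt K)$. Replacing one trajectory changes this norm by at most $c_b/K$. By McDiarmid's inequality, it exceeds $c_bK^{-1/2}(1/2+\sqrt{x/2})$ with probability at most $e^{-x}$. Take $x=\log((N_x+1)/\eta)$, use $1/2+\sqrt{x/2}\le\sqrt{1+x}$, and sum over $i$.

(b) If the errors are $\xi_j$, the operator norm is at most $\max_{|z|=1}|h\sum_je^{-bjh}\xi_jz^j|$. By Bernstein's inequality for polynomials, this is at most twice the maximum over $\lceil4\pi N\rceil$ equally spaced points. At each point the real and imaginary parts are Gaussian with variance at most $c_b\sigma^2h$. A union bound finishes the proof. ∎

### SM3. Proof of Theorem 4.3

We perturb the initial law in $A_1$ so that $\beta_1$ moves much more than the mean counts do. We then turn this perturbation into a change of the diffusion, and show that the full law of the counts barely changes.

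Put $L=\log K$ and $\epsilon=c_*K^{-1/2}$. The constant $c_*\le1$ is fixed at the end, and $K$ is large throughout.

#### SM3.1. The first diffusion

Let $\mathbf X$ have drift $\omega\mathbf e_1$ and noise matrix $\operatorname{diag}(\sqrt{2D_l})$, with $D_1=1$ and $D_2,\dots,D_n\in[2,3]$. Its eigenfunctions are $e^{\mathrm ik\cdot x}$, with eigenvalues

$$
\lambda_k=-\gamma_k+\mathrm i\omega k_1,\qquad\gamma_k=\sum_lD_lk_l^2 .
$$

The target is $\lambda=\lambda_{\mathbf e_1}$. With $m$ constant the semigroup is normal, and (A1) holds with $b=1$ and $d=n$.

Assumption (A2) holds with $\varrho=1/4$ and $h_0=1/(2\omega+1)$. Indeed, $\gamma_k=0$ or $\gamma_k\ge2$ for $k\ne\pm\mathbf e_1$, and $\bar\lambda$ is separated from $\mathcal S$ by its imaginary part.

Let $\hat\phi_k$ be the Fourier coefficients of $1_{\mathcal B}$. Then $\beta_0=\hat\phi_{\mathbf e_1}\int e^{\mathrm ix_1}d\nu_0\ne0$, so (A3) holds. All constants are uniform in $D_2,\dots,D_n$.

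Let $J$ be the largest integer with $J^n+hJ^{n+2}+J^2\le\vartheta L$, where $\vartheta$ is a small constant. Set $F_0=\{5,7,\dots,2J+3\}^n$ and $R=3n(2J+3)^2$. We claim that

$$
\sum_{k\in F_0}(h+|k|^{-2})\ge c\,\Phi_n(h,L). \tag{S.5}
$$

Put $h_*=L^{-2/\max(n,2)}$ if $n\ge2$, and $h_*=L^{-1/2}$ if $n=1$.

- If $h\ge h_*$, then $J\asymp(L/h)^{1/(n+2)}$. So $hJ^n$ is comparable to the first term of (4.1), which dominates the second unless $n=2$.
- If $h\le h_*$, the second term of (4.1) dominates. It is comparable to $\sum_{F_0}|k|^{-2}$, because $J\asymp L^{1/n}$ for $n\ge2$ and both sums are of order one for $n=1$.
- For $n=2$, we have $\sum_{F_0}|k|^{-2}\asymp\log L$ in both cases.

This proves (S.5).

Next we separate the decay rates. Draw $D_2,\dots,D_n$ independently and uniformly from $[2,3]$. For distinct $k,k'\in F_0$, let $l$ be the largest index at which they differ. Integrating over $D_l$ when $l\ge2$, or computing directly when $l=1$, gives

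$$
\mathbb E\log\frac R{|\gamma_k-\gamma_{k'}|}\le C+\log\frac R{|k_l^2-k_l'^2|}\le C+2\log\frac{2J}{|k_l-k_l'|}.
$$

The sum of the right side over $k'$ is at most $CJ^n$. The logarithms on the left are nonnegative. By Markov's inequality, each $k$ satisfies

$$
\sum_{k'\in F_0\setminus\{k\}}\log\frac R{|\gamma_k-\gamma_{k'}|}\le2CJ^n \tag{S.6}
$$

with probability at least $1/2$. We can therefore fix the $D_l$ so that the set $F$ of indices satisfying (S.6) carries at least half of the sum in (S.5).

#### SM3.2. A perturbation that nearly cancels in the mean

Put $z_k=e^{h\lambda_k}$, $z_\circ=z_{\mathbf e_1}$, $z_\bullet=z_{3\mathbf e_1}$ and $F'=F\cup\{\mathbf e_1,3\mathbf e_1\}$. With $B=\prod_{k\in F}B_{z_k}$, define

$$
\Gamma(z)=\frac{\epsilon h}{(z-z_\circ)(z-z_\bullet)B(z)}=\sum_{k\in F'}\frac{c_k}{z-z_k}=\sum_{j\ge0}\Gamma_jz^{-j-1},\qquad\Gamma_j=\sum_{k\in F'}c_kz_k^j .
$$

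The poles are simple by (S.6). Since $\Gamma(z)=O(z^{-2})$ at infinity, $\Gamma_0=0$.

On the unit circle, $|B|=1$ and $h+|z-1|\le C|z-z_\bullet|$. Applying Parseval's identity to $\Gamma$ and $(z-1)\Gamma/h$ gives

$$
h\sum_{j\ge0}\Big(|\Gamma_j|^2+h^{-2}|\Gamma_{j+1}-\Gamma_j|^2\Big)\le\frac{C\epsilon^2h}{1-|z_\circ|^2}\le C\epsilon^2. \tag{S.7}
$$

We now estimate the residues. Let $k\in F$, $z\in\{z_\circ,z_\bullet\}$ and $x_k=\min(1,h|k|^2)$. Since $\gamma_k\ge25$,

$$
|z-z_k|\asymp1-|z_k|^2\asymp x_k,\qquad1-|z|^2\asymp|z_\circ-z_\bullet|\asymp h .
$$

By (S.1), $\log(1/|B_{z_k}(z)|)\asymp h/x_k\asymp h+|k|^{-2}$. Together with (S.5), this gives

$$
|c_{\mathbf e_1}|\ge c\,\epsilon\,e^{c\Phi_n(h,L)},\qquad|c_{\mathbf e_1}|+|c_{3\mathbf e_1}|\le C\epsilon\,e^{CJ^n}. \tag{S.8}
$$

For distinct $k,k'\in F$,

$$
|B_{z_{k'}}(z_k)|\ge\frac{\big||z_k|-|z_{k'}|\big|}{1-|z_kz_{k'}|}=\frac{\sinh(h|\gamma_k-\gamma_{k'}|/2)}{\sinh(h(\gamma_k+\gamma_{k'})/2)}\ge\frac{|\gamma_k-\gamma_{k'}|}{2R}e^{-hR}.
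$$

The other factors in the residue at $z_k$ contribute at most $C\epsilon h/x_k\le C\epsilon$. So (S.6) yields $|c_k|\le C\epsilon\exp(C(J^n+hJ^{n+2}))$.

For $k\in F'$ set $\zeta_k=c_ke^{-\lambda_kt_0}/\hat\phi_k$ and $\zeta_{-k}=\bar\zeta_k$. Set all other $\zeta_k$ to zero. Each coordinate of $k\in F'$ is odd or zero, so $|\hat\phi_k|\ge cJ^{-n}$. Hence $\max|\zeta_k|\le CK^{-1/2+C\vartheta}$, which is at most $K^{-2/5}$ if $\vartheta$ is small.

Fix an open box $A'$ whose closure lies in the interior of $A_1$ and misses $\partial\mathcal B$. Fix a nonzero function $0\le\varphi\in C_c^\infty(A')$, and let $J'=\lceil L^{2/3}\rceil\ge2J+3$.

The Turán–Nazarov inequality [12] states that
$$\int_{\mathbb T}|p|^2\le e^{C_I(J'+1)}\int_I|p|^2$$
for every interval $I$ and every trigonometric polynomial $p$ of degree at most $J'$. Apply it in each variable. It shows that the Gram matrix of $\{e^{\mathrm ik\cdot x}:|k|_\infty\le J'\}$ with weight $\varphi$ has inverse of norm at most $e^{CJ'}$. So there is a real function $\psi$, equal to $\varphi$ times a trigonometric polynomial, with

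$$
\int\psi\,e^{\mathrm ik\cdot x}dx=\zeta_k\quad(|k|_\infty\le J'),\qquad\|\psi\|_{C^4}\le e^{CJ'}K^{-2/5}\le K^{-1/3}.
$$

In particular $\int\psi=0$, and $\nu_1'=\nu_1+\psi\,dx$ is a probability measure.

From time $t_0$ on, the frequencies $|k|_\infty>J'$ contribute $O(e^{-cL^{4/3}})$. Replacing $\nu_1$ by $\nu_1'$ therefore changes the mean counts by

$$
\Delta_j=\int\psi\,\mathcal K_{t_j}1_{\mathcal B}\,dx=2\Re\Gamma_j+O(K^{-10}). \tag{S.9}
$$

#### SM3.3. The second diffusion

We use Moser's flow construction [10]. Since $\int\psi=0$, successive integration in the coordinates gives a smooth field $\mathbf h$, compactly supported in $A'$, with $\operatorname{div}\mathbf h=-\psi$ and $\|\mathbf h\|_{C^4}\le CK^{-1/3}$.

Let $\Psi$ be the time-one flow of $\mathbf h/(|A_1|^{-1}+t\psi)$. It pushes $\nu_1$ to $\nu_1'$, is the identity outside $A'$, and satisfies $\|\Psi-\mathrm{id}\|_{C^4}\le CK^{-1/3}$. It also preserves $\mathcal B$, because $A'$ lies on one side of $\partial\mathcal B$.

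The second diffusion is $\mathbf Y=\Psi^{-1}(\mathbf X)$. By Itô's formula its coefficients are bounded in $C^2$. In $L^2$ of its stationary density, its semigroup is unitarily equivalent to that of $\mathbf X$. It therefore has the same spectrum and satisfies (A1)–(A3) with uniform constants.

For $i\ne1$, the value $\beta_i$ and the law of the counts are the same for $\mathbf Y$ and $\mathbf X$. For $i=1$, the counts of $\mathbf Y$ have the law of the counts of $\mathbf X$ started from $\nu_1'$. By (S.8),

$$
|\beta_1^{\mathbf Y}-\beta_1^{\mathbf X}|=|\hat\phi_{\mathbf e_1}\zeta_{\mathbf e_1}|=e^{t_0}|c_{\mathbf e_1}|\ge c\,\epsilon\,e^{c\Phi_n(h,L)}. \tag{S.10}
$$

#### SM3.4. The counts cannot distinguish the diffusions

For a law $P$ on $\{0,1\}^M$, let $p_j(P)=\sum_{z:\,z_j=0}\min\{P(z),P(z+\mathbf e_j)\}$.

**Lemma S.2.** Let $P'$ and $P''$ be laws on $\{0,1\}^M$ with the same mean. If $p_j(P'),p_j(P'')\ge p>0$ for all $j$, then their $K$-fold convolutions satisfy

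$$
\|P'^{*K}-P''^{*K}\|_1\le4M^2p^{-1}\|P'-P''\|_1 .
$$

*Proof.* Put $\nabla_j=\delta_{\mathbf e_j}-\delta_0$. Let $z_{<i}$ be $z$ with the coordinates from $i$ onward set to zero. Telescoping twice gives

$$
\delta_z=\delta_0+\sum_jz_j\nabla_j+\sum_{i<j}z_iz_j\,\nabla_i*\nabla_j*\delta_{z_{<i}} .
$$

Integrate against $P'-P''$. The first two terms vanish, so
$$P'-P''=\sum_{i<j}\nabla_i*\nabla_j*\sigma_{ij},\qquad\|\sigma_{ij}\|_1\le\|P'-P''\|_1 .$$

Let $P$ be either law. It is a mixture in which, with probability $2p$, coordinate $j$ is a fair coin independent of the other coordinates. Among $q$ independent draws, let $S\sim\operatorname{Bin}(q,2p)$ be the number of such coins. The largest atom of $\operatorname{Bin}(S,1/2)$ is at most $(S+1)^{-1/2}$. Since $\mathbb E(S+1)^{-1}\le1/(2p(q+1))$,

$$
\|\nabla_j*P^{*q}\|_1\le2\,\mathbb E(S+1)^{-1/2}\le\sqrt{2/(p(q+1))}.
$$

Finally,
$$P'^{*K}-P''^{*K}=\sum_{k=0}^{K-1}(P'-P'')*P'^{*k}*P''^{*(K-1-k)}.$$
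In each term, one of the two powers is at least $2q$, where $q=\lfloor(K-1)/4\rfloor$. Use $q$ factors for each of $\nabla_i$ and $\nabla_j$. Since $q+1\ge K/4$, each pair $i<j$ contributes at most $8\|P'-P''\|_1/(pK)$ to each of the $K$ terms. ∎

Let $Z=(1_{\mathcal B}(\mathbf X(t_j)))_j\in\{0,1\}^{2N-1}$. Let $P$ and $P'$ be its laws under $\nu_1$ and $\nu_1'$. The counts in experiment 1 have laws $P^{*K}$ and $P'^{*K}$, and $\|P-P'\|_1\le CK^{-1/3}$. We compare both with a third law that has exactly the mean of $P'$.

*The third law.* Let $\Delta(t)$ vanish on $[0,t_0/2]$ and then interpolate the values $\Delta(t_j)=\Delta_j$ linearly. By (S.7), (S.9) and $\Gamma_0=0$, on the observation interval we have
$$\int(\Delta^2+\dot\Delta^2)\,dt\le C\epsilon^2,\qquad\sup|\Delta|\le C\epsilon .$$

Let $\rho_t$ be the density of $\mathbf X(t)$ started from $\nu_1$. It is at least $c$ for $t\ge t_0/2$. Put $w(x)=\sin x_1/(2\pi^{n-1})$, so that $\int w=0$ and $\int_{\mathcal B}w=1$. Then $\rho_t''=\rho_t+\Delta(t)w$ is a probability density, and it is at least $c/2$ for $t\ge t_0/2$.

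Let $I_t$ be the mean-zero antiderivative in $x_1$ of $\Delta\,\mathcal Lw-\dot\Delta\,w$. Define $v_t=I_t/\rho_t''$ for $t\ge t_0/2$, and $v_t=0$ for earlier times. Then

$$
\partial_t\rho''=\mathcal L\rho''-\partial_{x_1}(v\rho''),\qquad|v_t|\le C(|\Delta|+|\dot\Delta|).
$$

The field $v$ is bounded and smooth in $x$. By uniqueness for the Fokker–Planck equation, the diffusion with added drift $v\mathbf e_1$, started from $\nu_1$, has densities $\rho_t''$. Its law $P''$ for $Z$ thus has the same mean as $P'$.

Girsanov's theorem gives $\mathrm{KL}(P''\|P)\le\frac14\mathbb E\int v^2dt\le C\epsilon^2$. By Pinsker's inequality,

$$
\|P''-P\|_1\le C\epsilon,\qquad\|P''^{*K}-P^{*K}\|_1\le C\sqrt K\,\epsilon=Cc_*. \tag{S.11}
$$

*A lower bound on $p_j$.* We have $p_j(P)=\mathbb E\min(\pi_j,1-\pi_j)$, where $\pi_j$ is the conditional probability of $Z_j=1$ given the other coordinates. By concavity, further conditioning can only decrease this expectation.

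Condition on the path outside $(t_j-h',t_j+h')$, where $h'=\min(h,t_0/2)$. Let $\rho_{h'}(x,y)$ be the transition density. The Markov property gives

$$
p_j(P)\ge\iint\rho_{t_j-h'}(x)\min_{E\in\{\mathcal B,\mathcal B^c\}}\int_E\rho_{h'}(x,y)\rho_{h'}(y,x')\,dy\ dx\,dx' .
$$

Restrict $x,y,x'$ to the ball of radius $\sqrt{h'}$ about the center of a face of $\mathcal B$. Half of this ball lies in $\mathcal B$, and both transition densities are at least $ch'^{-n/2}$ there. Hence $p_j(P)\ge ch^{n/2}$.

The functional $p_j$ is 1-Lipschitz in $\ell^1$, and $h^{n/2}\ge K^{-1/4}$. So the same bound, with a smaller $c$, holds for $P'$ and $P''$.

*Conclusion.* Lemma S.2 now gives

$$
\|P'^{*K}-P''^{*K}\|_1\le CN^2h^{-n/2}K^{-1/3}\le CK^{-1/12}.
$$

Choose $c_*$ small in (S.11). For large $K$, the total variation distance between $P^{*K}$ and $P'^{*K}$ is then at most $1/3$. The other experiments are independent of experiment 1 and have the same law under both diffusions.

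By Le Cam's two-point bound [18], every estimator errs by at least half the separation (S.10) with probability at least $(1-1/3)/2=1/3$ under one of the two diffusions. ∎

For background on uniqueness for the Fokker–Planck equation see [1], and for Girsanov's theorem see [4].
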